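# On a Simple Proof of the Sparsity Certificate for $L_2$-Regularized Linear Classification and Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimal weight vector of an $L_2$-regularized linear support vector machine (SVM) can have many zero components. Lin et al. (2026) certify such zeros from the duality gap of an approximate solution. Existing proofs of this type of certificate combine strong convexity, duality, and the Karush-Kuhn-Tucker (KKT) conditions. In this work, we show that none of the three needs to be invoked. We write the gap as a sum of three nonnegative terms, an identity checked in one line, and obtain the full theorem by substituting into it. The only other tools are the vanishing of the gradient at an unconstrained minimum and the Cauchy-Schwarz inequality. The argument extends to the hinge loss and to support vector regression.

## 1 INTRODUCTION

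When many linear classifiers must be stored, it matters how many of their weights are zero. Given instances $\boldsymbol x_i\in\mathbb R^n$ with labels $y_i\in\{+1,-1\}$, $i=1,\dots,\ell$, and a parameter $C>0$, L2-loss SVM solves

$$
\min_{\boldsymbol w}\ f(\boldsymbol w)=\frac12\|\boldsymbol w\|^2+C\sum_{i=1}^{\ell}\max(0,1-y_i\boldsymbol w^T\boldsymbol x_i)^2. \tag{1}
$$

A minimizer $\boldsymbol w^*$ exists because $f$ is continuous and $f(\boldsymbol w)\ge\|\boldsymbol w\|^2/2$.

Moore and DeNero (2011) noticed that $w_j^*=0$ if feature $j$ occurs only in instances with $y_i(\boldsymbol w^*)^T\boldsymbol x_i>1$. This condition involves the unknown $\boldsymbol w^*$. The main theorem of Lin et al. (2026, Theorem 4.2) makes it checkable by identifying such instances from an approximate solution and its duality gap.

Tests of this kind are also known as *safe screening* rules. Ogawa et al. (2013) developed rules for discarding SVM instances, and Fercoq et al. (2015) based rules for the Lasso on the duality gap. Gap-based rules for several SVM formulations followed (Zimmert et al., 2015; Shibagaki et al., 2016; Raj et al., 2016; Nguyen et al., 2026). The shortest argument we know from this literature rests on three separately established facts:

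- **(F1) Quadratic growth.** By strong convexity, $f(\boldsymbol w)-f(\boldsymbol w^*)\ge\|\boldsymbol w-\boldsymbol w^*\|^2/2$.
- **(F2) Weak duality.** The duality gap is an upper bound on $f(\boldsymbol w)-f(\boldsymbol w^*)$.
- **(F3) Complementary slackness.** By strong duality and the KKT conditions, $y_i(\boldsymbol w^*)^T\boldsymbol x_i>1$ forces the $i$-th component of every dual optimum to be zero.

This leads us to two questions.

**(RQ 1)** Can one elementary calculation replace all three facts?

**(RQ 2)** If so, does it also handle the non-differentiable hinge loss and regression?

We answer both affirmatively. The theorems are those of Lin et al. (2026), and our identity is a special case of a known decomposition. Our contribution is the short route from that identity to the theorems.

**Paper organization** Section 2 gives the identity, and Section 3 proves the main theorem. Section 4 compares the proof with earlier ones, and Section 5 concludes. Appendices A and B treat L1-loss and regression. Appendix C shortens the proof of the remaining theorem of Lin et al. (2026), which concerns coordinate descent.

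## 2 A KEY OBSERVATION: THE GAP IS A SUM OF THREE NONNEGATIVE TERMS

### 2.1 Preliminary: The Two Problems in Matrix Form

Let $Z\in\mathbb R^{\ell\times n}$ have rows $y_i\boldsymbol x_i^T$, and let $\boldsymbol e$ be the all-ones vector. The dual problem of (1) is

$$
\min_{\boldsymbol\alpha\ge\boldsymbol 0}\ f_{\mathsf{dual}}(\boldsymbol\alpha)=\frac12\|Z^T\boldsymbol\alpha\|^2+\frac1{4C}\|\boldsymbol\alpha\|^2-\boldsymbol e^T\boldsymbol\alpha. \tag{2}
$$

This is problem (3) of Lin et al. (2026), whose matrix $\overline Q$ equals $ZZ^T+\mathcal I/(2C)$, with $\mathcal I$ the identity matrix. We take (2) as a definition and assume no relationship between (1) and (2). The duality gap is

$$
G(\boldsymbol w,\boldsymbol\alpha)=f(\boldsymbol w)+f_{\mathsf{dual}}(\boldsymbol\alpha).
$$

We split $\boldsymbol e-Z\boldsymbol w$ componentwise into its positive and negative parts,

$$
\boldsymbol p(\boldsymbol w)=\max(\boldsymbol 0,\boldsymbol e-Z\boldsymbol w),\qquad
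\boldsymbol q(\boldsymbol w)=\max(\boldsymbol 0,Z\boldsymbol w-\boldsymbol e),
$$

and omit the argument when it is clear. Then

$$
Z\boldsymbol w+\boldsymbol p-\boldsymbol q=\boldsymbol e,\qquad
\boldsymbol p^T\boldsymbol q=0,\qquad
f(\boldsymbol w)=\frac12\|\boldsymbol w\|^2+C\|\boldsymbol p\|^2.
$$

### 2.2 The Identity

For all $\boldsymbol w$ and $\boldsymbol\alpha$,

$$
G(\boldsymbol w,\boldsymbol\alpha)
=\frac12\|\boldsymbol w-Z^T\boldsymbol\alpha\|^2
+\frac1{4C}\|\boldsymbol\alpha-2C\boldsymbol p\|^2
+\boldsymbol\alpha^T\boldsymbol q. \tag{3}
$$

To check (3), expand the two squares. The four squared norms are those in $f$ and $f_{\mathsf{dual}}$, and the remaining terms add up to

$$
-\boldsymbol\alpha^T(Z\boldsymbol w+\boldsymbol p-\boldsymbol q)=-\boldsymbol\alpha^T\boldsymbol e.
$$

If $\boldsymbol\alpha\ge\boldsymbol 0$, each of the three terms in (3) is nonnegative, so each is a lower bound on the gap.

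## 3 PROOF OF THE SPARSITY CERTIFICATE

The instances of interest and their computable substitutes are

$$
I_{\boldsymbol w^*}=\{i\mid y_i(\boldsymbol w^*)^T\boldsymbol x_i>1\}
\quad\text{and}\quad
I_{\overline{\boldsymbol w}}=\{i\mid y_i\overline{\boldsymbol w}^T\boldsymbol x_i\ge1+\Delta\}.
$$

To relate them, we pair $\boldsymbol w^*$ with the dual vector that makes the second square in (3) vanish.

**Theorem 3.1** (Lin et al., 2026, Theorem 4.2). *Let $\overline{\boldsymbol w}\in\mathbb R^n$, $\overline{\boldsymbol\alpha}\ge\boldsymbol 0$, and $\Delta>0$ satisfy*

$$
\sqrt{2G(\overline{\boldsymbol w},\overline{\boldsymbol\alpha})}\,\|\boldsymbol x_i\|<\Delta,\quad\forall i\in I_{\overline{\boldsymbol w}}. \tag{4}
$$

*Then $I_{\overline{\boldsymbol w}}\subseteq I_{\boldsymbol w^*}$, and every optimal solution $\boldsymbol\alpha^*$ of (2) has $\alpha_i^*=0$ for all $i\in I_{\overline{\boldsymbol w}}$.*

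*Proof.* Let $\hat{\boldsymbol\alpha}=2C\boldsymbol p(\boldsymbol w^*)\ge\boldsymbol 0$. Since $\max(0,t)^2$ has derivative $2\max(0,t)$, the equation $\nabla f(\boldsymbol w^*)=\boldsymbol 0$ reads

$$
\boldsymbol w^*=Z^T\hat{\boldsymbol\alpha}. \tag{5}
$$

Thus all three terms of (3) vanish at $(\boldsymbol w^*,\hat{\boldsymbol\alpha})$. For every $\boldsymbol\alpha\ge\boldsymbol 0$, the second term of (3) now gives

$$
f_{\mathsf{dual}}(\boldsymbol\alpha)-f_{\mathsf{dual}}(\hat{\boldsymbol\alpha})
=G(\boldsymbol w^*,\boldsymbol\alpha)
\ge\frac1{4C}\|\boldsymbol\alpha-\hat{\boldsymbol\alpha}\|^2, \tag{6}
$$

so $\hat{\boldsymbol\alpha}$ is the unique optimal solution of (2). By this optimality, the first term of (3), and (5),

$$
G(\overline{\boldsymbol w},\overline{\boldsymbol\alpha})
\ge G(\overline{\boldsymbol w},\hat{\boldsymbol\alpha})
\ge\frac12\|\overline{\boldsymbol w}-\boldsymbol w^*\|^2. \tag{7}
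$$

For $i\in I_{\overline{\boldsymbol w}}$, the Cauchy-Schwarz inequality, (7), and (4) yield

$$
y_i(\boldsymbol w^*)^T\boldsymbol x_i
\ge1+\Delta-\|\overline{\boldsymbol w}-\boldsymbol w^*\|\,\|\boldsymbol x_i\|>1. \tag{8}
$$

Hence $i\in I_{\boldsymbol w^*}$ and $\alpha_i^*=\hat\alpha_i=2Cp_i(\boldsymbol w^*)=0$. $\square$

The zero weights follow from (5), with no appeal to a separate primal-dual relationship. If (4) holds and $(\boldsymbol x_i)_j=0$ for all $i\notin I_{\overline{\boldsymbol w}}$, then

$$
w_j^*=\sum_{i\in I_{\overline{\boldsymbol w}}}\hat\alpha_iy_i(\boldsymbol x_i)_j=0.
$$

The proof also covers Theorem 4.1 of Lin et al. (2026), which assumes $\|\overline{\boldsymbol w}-\boldsymbol w^*\|\|\boldsymbol x_i\|<\Delta$ in place of (4). For that statement, one skips (7).

## 4 COMPARISON: WHY IS THE PROOF SIMPLER?

### 4.1 Earlier Proofs: A Separate Tool for Each Step

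Table 1 lists what each proof uses. All three finish with the Cauchy-Schwarz inequality.

Table 1: Ingredients of the proofs of Theorem 3.1.

| Step | Lin et al. (2026) | Standard screening argument | This work |
|---|---|---|---|
| Bound $\Vert\overline{\boldsymbol w}-\boldsymbol w^*\Vert$ | Subdifferential sum rule, Taylor expansion, convexity of the loss | Strong convexity (F1) | First square in (3) |
| Compare primal and dual values | Strong duality | Weak duality (F2) | Signs of the terms in (3) |
| Conclude $\alpha_i^*=0$ | Quoted KKT condition | Strong duality and KKT (F3) | Second square in (3) |

Once (F1)–(F3) are granted, the standard argument is also brief, but its work lies in those three facts. Our proof does not reproduce their separate derivations. The usual direct verification of (F2) alone amounts to completing the two squares in (3) and discarding them. We keep them, and they do the jobs of (F1) and (F3).

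The whole theorem therefore costs the calculation behind weak duality, one gradient, and the three lines (6)–(8). We never invoke the convexity of $f$, a subgradient, a conjugate function, a Lagrangian, or an optimality condition for a constrained problem. Even the existence and uniqueness of the dual optimum come out of (6).

### 4.2 The Closest Ideas: Fenchel-Young Decompositions

Identity (3) is an instance of the classical splitting of a duality gap into Fenchel-Young terms. Aubin-Frankowski and De Castro (2026, Theorem 1) give a general statement, and their Appendix B.6 treats the squared hinge loss. Tran et al. (2023) derive safe balls from a Fenchel-Young inequality with a quadratic remainder, which plays the role of our first square. Both works obtain a pair with zero gap from the Fenchel-Rockafellar duality theorem (see their Theorem 2 and Lemma 3.1, respectively). We instead write the pair down and check it with the identity itself.

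The formula $\boldsymbol\alpha^*=2C\boldsymbol p(\boldsymbol w^*)$ is familiar as a consequence of duality (e.g., Mangasarian and Musicant, 2001). Reading the expansion of $\boldsymbol w^*$ off the primal gradient is also known (e.g., Chapelle, 2007). Here we use the formula as a definition, so that no duality theorem has to precede it.

### 4.3 A By-product: The Sharper Radius

The simplification also retains a known refinement. Suppose that $\overline{\boldsymbol w}=Z^T\overline{\boldsymbol\alpha}$, as with a dual solver. Since $G(\boldsymbol w^*,\hat{\boldsymbol\alpha})=0$, using the first term of (3) twice gives

$$
G(\overline{\boldsymbol w},\overline{\boldsymbol\alpha})
=G(\overline{\boldsymbol w},\hat{\boldsymbol\alpha})+G(\boldsymbol w^*,\overline{\boldsymbol\alpha})
\ge\|\overline{\boldsymbol w}-\boldsymbol w^*\|^2.
$$

For such pairs, the factor $2$ in (4) can be dropped. This gain was obtained by Zimmert et al. (2015) for the hinge loss; see also Raj et al. (2016) and Tran et al. (2023).

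## 5 CONCLUSIONS

We have proved the sparsity certificate of Lin et al. (2026), for arbitrary primal and dual feasible points, from a single identity. One square in the identity determines the dual optimum, and the other bounds the distance to the primal optimum. As a result, the certificate can be verified in a few lines without convex analysis or duality theory.

## A EXTENSION TO L1-LOSS

Under L1-loss, the two objective functions are

$$
f(\boldsymbol w)=\frac12\|\boldsymbol w\|^2+C\sum_i p_i,\qquad
f_{\mathsf{dual}}(\boldsymbol\alpha)=\frac12\|Z^T\boldsymbol\alpha\|^2-\boldsymbol e^T\boldsymbol\alpha,
$$

and $\boldsymbol\alpha$ is feasible if $0\le\alpha_i\le C$ for all $i$. The expansion in Section 2.2 gives

$$
G(\boldsymbol w,\boldsymbol\alpha)
=\frac12\|\boldsymbol w-Z^T\boldsymbol\alpha\|^2+\sum_i(C-\alpha_i)p_i+\boldsymbol\alpha^T\boldsymbol q, \tag{9}
$$

whose terms are nonnegative for feasible $\boldsymbol\alpha$. Gladin and Ibodova (2026, Appendix D.2) use a related completion of the square for box-constrained quadratic problems. Because $f$ is no longer differentiable, we differentiate $f_{\mathsf{dual}}$ instead.

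**Theorem A.1** (Lin et al., 2026, Appendix G.1). *Theorem 3.1 holds under L1-loss for every $\overline{\boldsymbol w}\in\mathbb R^n$ and $\overline{\boldsymbol\alpha}\in[0,C]^\ell$.*

*Proof.* Let $\boldsymbol\alpha^*$ be any dual optimum, which exists by compactness. With $\boldsymbol v=Z^T\boldsymbol\alpha^*$, we have

$$
\nabla f_{\mathsf{dual}}(\boldsymbol\alpha^*)=Z\boldsymbol v-\boldsymbol e=\boldsymbol q(\boldsymbol v)-\boldsymbol p(\boldsymbol v).
$$

No feasible change of a single coordinate decreases $f_{\mathsf{dual}}$, so

$$
p_i(\boldsymbol v)>0\implies\alpha_i^*=C,\qquad
q_i(\boldsymbol v)>0\implies\alpha_i^*=0. \tag{10}
$$

Thus all terms of (9) vanish at $(\boldsymbol v,\boldsymbol\alpha^*)$, and for every $\boldsymbol w$,

$$
f(\boldsymbol w)-f(\boldsymbol v)=G(\boldsymbol w,\boldsymbol\alpha^*)\ge\frac12\|\boldsymbol w-\boldsymbol v\|^2.
$$

Taking $\boldsymbol w=\boldsymbol w^*$ shows that $\boldsymbol v=\boldsymbol w^*$. Taking $\boldsymbol w=\overline{\boldsymbol w}$ then gives (7) with $\boldsymbol\alpha^*$ in place of $\hat{\boldsymbol\alpha}$. Hence (8) holds for each $i\in I_{\overline{\boldsymbol w}}$. This means $q_i(\boldsymbol v)>0$, so $\alpha_i^*=0$ by (10). $\square$

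## B EXTENSION TO REGRESSION

Now let $y_i\in\mathbb R$ and $\epsilon>0$, and let $X$ have rows $\boldsymbol x_i^T$. For $r\in\{1,2\}$, support vector regression has the objective functions

$$
f(\boldsymbol w)=\frac12\|\boldsymbol w\|^2+C\sum_{i=1}^\ell\max(0,|\boldsymbol w^T\boldsymbol x_i-y_i|-\epsilon)^r
$$

and

$$
f_{\mathsf{dual}}(\boldsymbol\alpha)=\frac12\|Z^T\boldsymbol\alpha\|^2+\frac\lambda2\|\boldsymbol\alpha\|^2-\boldsymbol b^T\boldsymbol\alpha,
$$

where

$$
\boldsymbol\alpha=\begin{bmatrix}\boldsymbol\alpha^+\\ \boldsymbol\alpha^-\end{bmatrix},\qquad
Z=\begin{bmatrix}X\\-X\end{bmatrix},\qquad
\boldsymbol b=\begin{bmatrix}\boldsymbol y-\epsilon\boldsymbol e\\-\boldsymbol y-\epsilon\boldsymbol e\end{bmatrix}.
$$

For $r=1$, we have $\lambda=0$ and $\boldsymbol\alpha\in[0,C]^{2\ell}$. For $r=2$, we have $\lambda=1/(2C)$ and $\boldsymbol\alpha\ge\boldsymbol 0$. The following statement contains Theorem I.2 of Lin et al. (2026).

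**Theorem B.1.** *Let $\overline{\boldsymbol w}\in\mathbb R^n$, and let $\overline{\boldsymbol\alpha}$ be dual feasible. If an index $i$ satisfies*

$$
|\overline{\boldsymbol w}^T\boldsymbol x_i-y_i|\le\epsilon-\Delta
\quad\text{and}\quad
\sqrt{2G(\overline{\boldsymbol w},\overline{\boldsymbol\alpha})}\,\|\boldsymbol x_i\|<\Delta,
$$

*then $|(\boldsymbol w^*)^T\boldsymbol x_i-y_i|<\epsilon$, and every dual optimum has $(\alpha_i^+)^*=(\alpha_i^-)^*=0$.*

*Proof.* Let $\boldsymbol p$ and $\boldsymbol q$ be the positive and negative parts of $\boldsymbol b-Z\boldsymbol w$. At most one of $p_i$ and $p_{\ell+i}$ is nonzero, and their sum is $\max(0,|\boldsymbol w^T\boldsymbol x_i-y_i|-\epsilon)$. Therefore,

$$
f(\boldsymbol w)=\frac12\|\boldsymbol w\|^2+C\sum_{k=1}^{2\ell}p_k^r
\quad\text{and}\quad
Z\boldsymbol w+\boldsymbol p-\boldsymbol q=\boldsymbol b.
$$

So (3) holds for $r=2$ and (9) holds for $r=1$. The proofs of Theorems 3.1 and A.1 use no special property of $Z$ or of the right-hand side $\boldsymbol e$. With $\boldsymbol b$ as the right-hand side, they give

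$$
\|\overline{\boldsymbol w}-\boldsymbol w^*\|\le\sqrt{2G(\overline{\boldsymbol w},\overline{\boldsymbol\alpha})}
\quad\text{and}\quad
q_k(\boldsymbol w^*)>0\implies\alpha_k^*=0.
$$

For both $k=i$ and $k=\ell+i$, the hypothesis gives $(Z\overline{\boldsymbol w}-\boldsymbol b)_k\ge\Delta$. Hence

$$
(Z\boldsymbol w^*-\boldsymbol b)_k\ge\Delta-\|\overline{\boldsymbol w}-\boldsymbol w^*\|\,\|\boldsymbol x_i\|>0.
$$

These two inequalities say that $|(\boldsymbol w^*)^T\boldsymbol x_i-y_i|<\epsilon$, and they force $\alpha_i^*=\alpha_{\ell+i}^*=0$. $\square$

## C ZERO-RECOVERY OF PRIMAL COORDINATE DESCENT

We return to problem (1). Let $\boldsymbol e_j$ be the $j$-th unit vector and $D_j(z)=f(\boldsymbol w+z\boldsymbol e_j)$. To update $w_j$, the method of Chang et al. (2008) computes $d=-D_j'(0)/D_j''(0)$ with the generalized second derivative

$$
D_j''(0)=1+2C\sum_{i:\,y_i\boldsymbol w^T\boldsymbol x_i<1}(\boldsymbol x_i)_j^2.
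$$

It accepts the full step $w_j\leftarrow w_j+d$ if $D_j(d)-D_j(0)\le-\sigma d^2$, where $\sigma\in(0,1/2)$, and backtracks otherwise.

Lin et al. (2026) observed that, for a feature as below, the loss terms drop out of both derivatives near $\boldsymbol w^*$. Applying their observation to $f$ itself on a ball also settles the line search.

**Theorem C.1** (Lin et al., 2026, Theorem D.1). *Suppose that $(\boldsymbol x_i)_j=0$ for all $i\notin I_{\boldsymbol w^*}$ and that the iterates converge to $\boldsymbol w^*$. Then every sufficiently late update of coordinate $j$ sets $w_j$ to zero, and $w_j$ remains zero afterwards.*

*Proof.* Choose an open ball $B$ centered at $\boldsymbol w^*$ on which $y_i\boldsymbol w^T\boldsymbol x_i>1$ for all $i\in I_{\boldsymbol w^*}$. On $B$, the losses of these instances vanish, and the other losses do not involve $w_j$. Thus $f$ equals $w_j^2/2$ plus a function of the other coordinates on $B$. In particular, $w_j^*=0$.

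At any $\boldsymbol w\in B$, we have $D_j'(0)=w_j$ and $D_j''(0)=1$, so $d=-w_j$. Setting $w_j$ to zero does not increase the distance to $\boldsymbol w^*$, so $\boldsymbol w+d\boldsymbol e_j\in B$. Hence

$$
D_j(d)-D_j(0)=-d^2/2\le-\sigma d^2,
$$

and the full step is accepted. All sufficiently late iterates lie in $B$, and updates of other coordinates leave $w_j$ unchanged. $\square$
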